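# Feature Discovery from Unread Rationales Using Only Their Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gated choice model of Arnaudo, Bennouna and Martin, an LLM judge compares two items and writes a rationale that cites some of $K$ features and names a winner on each. Scores are estimated after a second LLM has sorted these citations into features. We ask what is lost if nobody reads the rationales and only their lengths are kept. We prove that lengths determine the number of features and every item's score on every feature, up to the order, sign and origin of the features. With $n$ items and $d\ge \mathrm{poly}(K)\log n$ random comparisons per item, a polynomial-time algorithm attains uniform error $O(\sqrt{K\log n/d})$. The features may be dependent, provided each still ranges over an interval when the others are fixed, and $K$ may grow as a power of $n$. A matching lower bound shows that one fully read rationale is worth $\Theta(K)$ unread ones. Reading $O(\log n)$ of the $nd/2$ rationales then restores all names and signs.

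## 1 Introduction

Picture an auditor who receives the logs of an LLM-based hiring screen. The judge has compared thousands of pairs of cover letters and explained how the letters in each pair differ. Its explanations have been deleted. The logs record only which letters were compared and how long each answer was. Can the auditor recover the rubric?

Had the text survived, she could use the pipeline of Arnaudo, Bennouna and Martin [1]. It groups the cited differences into features and fits a choice model to the resulting verdicts. A length, however, identifies neither a feature nor a winner. She could treat it as a dissimilarity and embed the letters, but the coordinates of an embedding usually mix the features. Local geometry does not help either: when $K$ is large, typically no two letters are close on all features.

**Contributions.** We show that she can recover every column of the rubric separately (Theorem 1). The algorithm is not told the number of features, their distribution, how readily the judge cites them, or how many words each takes. Its running time and its sample requirement are polynomial in $K$.

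We also determine the price of not reading. The optimal error is of order $\sqrt{K\log n/d}$ from lengths and $\sqrt{\log n/d}$ from full verdicts (Theorem 2). Beyond this factor, the text supplies only the names and directions of the features, and a logarithmic number of rationales suffices for those (Corollary 1).

## 2 Related work

**Labelled comparisons.** The consistency theorem of [1] treats one feature on a complete comparison graph and establishes a consistent local maximizer. Recent work gives entrywise guarantees for Bradley–Terry scores on general graphs [2, 3]. To apply these results to a rubric, one must know which feature each verdict concerns.

**Unlabelled superpositions.** The closest problem is that of Abraham, Chechik, Kempe and Slivkins [4]. From the union of $K$ small-world graphs of degree $\Omega(K^3\log^2 n)$, they reconstruct each latent metric with constant distortion, and with distortion $1+o(1)$ under stronger conditions. They count common neighbours, which exploits the locality of links. In our model all $K$ features contribute comparably to every pair. For one latent coordinate on a circle and an unknown affinity function, Giraud, Issartel and Verzelen [5] obtain the optimal uniform rate $\sqrt{\log n/n}$. Like them, we refine a crude estimate on fresh data. We know of no earlier result giving the minimax rate in $K$ for an unlabelled sum of such kernels.

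**Identifying axes.** The mean length follows an additive difference model in the sense of Tversky and Krantz [6]. It is known in nonlinear ICA and contrastive learning that non-quadratic dissimilarities can fix the axes [7, 8]. Those results concern population optima and give neither rates nor efficient algorithms.

**Borrowed techniques.** Splitting a direct sum by diagonalizing a random operator that commutes with it is an established method [9, 10]. Kueng and Tropp [11] use diagonal constraints and the independence of pairwise products to separate binary components. Stone [12] controls the components of a low-order interaction model through a lower bound on the density.

## 3 Method

**Statistical choice model.** Item $i$ has scores $s_i\in\mathbb R^K$, which form the $i$-th row of $S$. For a pair $p=(i,j)$, write $\Delta_{p,k}=s_{ik}-s_{jk}$, and let $\sigma$ be the sigmoid. In the model of [1], feature $k$ is cited with probability $g_{\gamma_k}(\Delta_{p,k})$, where

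$$
g_\gamma(\Delta)=\sigma\big(\log(2\cosh\Delta)+\gamma\big)=1-\frac1{1+2e^\gamma\cosh\Delta}.
$$

A cited feature favours the first item with probability $\sigma(\Delta_{p,k}+\beta)$. The verdicts $T_{p,k}\in\{-1,0,1\}$ are independent given the scores, with $0$ meaning not cited.

**Length collection.** We observe only a length $N_p$ for each comparison. Fix a constant $B\ge1$.

**A1 (Design).** The comparison graph is a union of $d$ independent uniformly random perfect matchings, with random presentation orders, drawn independently of $S$. Given $S$ and the design, comparisons are independent, and the law of each depends only on its ordered pair.

**A2 (Length).** Given $S$ and the design,

$$
\mathbb E N_p=w_0+\sum_{k=1}^K w_k\,g_{\gamma_k}(\Delta_{p,k}),\qquad 0\le N_p\le BK,\qquad \operatorname{Var}N_p\le BK.
$$

The parameters are unknown and satisfy $|\gamma_k|\le B$, $1/B\le w_k\le B$ and $0\le w_0\le BK$.

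**A3 (No redundant feature).** The $s_i$ are i.i.d. from an unknown law $\mu$ on an unknown box $\mathcal I=\prod_k I_k$, with $1/B\le|I_k|\le B$. The conditional law of coordinate $k$ given all the others dominates $B^{-1}\operatorname{Unif}(I_k)$.

The number of cited features satisfies A2 with $w_0=0$ and $w_k=1$. After enlarging $B$, so does a token count in which each citation takes an independent, bounded, positive number of tokens.

Lengths cannot reveal the order, sign or origin of the features. We therefore measure error by

$$
\operatorname{dist}(\hat S,S)=\min\ \max_{i,k}\big|\hat s_{ik}-\epsilon_k s_{i,\pi(k)}-t_k\big|,
$$

where the minimum is over permutations $\pi$, signs $\epsilon_k$ and shifts $t_k$.

**Parameter estimation.** The algorithm has four steps.

1. Estimate every entry of the matrix of mean lengths (Lemma 3).
2. Split this matrix into its $K$ summands (Lemma 4). Its columns are sums of functions of single features. The square of such a sum is again such a sum only if one feature is involved, and this test can be turned into a linear program.
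3. Convert each summand into crude scores and gate parameters (Lemma 5).
4. Take a bounded number of Newton-type steps on fresh matchings (Lemmas 6 and 7).

**Theoretical guarantees.** All proofs are in Appendix A. Running times are in real arithmetic.

**Theorem 1 (Lengths suffice).** *For every $a>0$ there are constants $C_0,C$, depending only on $a$ and $B$, and a randomized algorithm running in time polynomial in $n$, with the following property. Assume A1–A3 and*

$$
(2K)^{C_0}\log n\le d\le n .
$$

*Given only the compared pairs and their lengths, with probability at least $1-Cn^{-a}$ the algorithm returns $K$ and a matrix $\hat S$ with*

$$
\operatorname{dist}(\hat S,S)\le C\sqrt{\frac{K\log n}{d}} .
$$

*It also estimates every $\gamma_k$ and $w_k$, $1\le k\le K$, to this accuracy.*

**Theorem 2 (The price of not reading).** *Consider the model of [1] under A1, with $\mu$ uniform on $[0,1]^K$ and known parameters $|\gamma_k|,|\beta|\le B$. There are $c>0$ and $n_0$, depending only on $B$, such that the following holds for $n\ge\max(n_0,K)$. Any estimator that sees, for each comparison, only how many features favour each item has*

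$$
\operatorname{dist}(\hat S,S)\ge c\min\Big\{1,\sqrt{K\log n/d}\Big\}
$$

*with probability at least $1/2$. For estimators that see all verdicts, the same holds with $\sqrt{\log n/d}$ in place of $\sqrt{K\log n/d}$.*

With full verdicts, Theorem 1 can be applied to one feature at a time and gives error $C\sqrt{\log n/d}$. Both lower bounds are thus attained in the range of Theorem 1. Replacing each rationale by its number of citations multiplies the comparisons needed for a given accuracy by $\Theta(K)$.

**Corollary 1 (Naming the features).** *In the setting of Theorem 1, let the verdicts follow the model of [1] with $|\beta|\le B$. With probability at least $1-Cn^{-a}$, the verdicts of $C\log n$ comparisons suffice to give every column of $\hat S$ its correct name and sign.*

Some condition on the scores is necessary. Take four features with equal parameters, and let $\mu$ be uniform on either $\{1000,0100,0010,0001\}$ or $\{0000,0110,1010,1100\}$. In both cases distinct types differ on exactly two features. The citation counts therefore have the same law, although the rubrics are inequivalent.

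## 4 Conclusion

Under the gated choice model and A3, features can be separated statistically, with no help from their descriptions. In particular, deleting the text of a judge's answers does not hide its scores.

The guarantee has limits. The exponent $C_0$ is large and we have not computed it, so we make no claim at the sample sizes used in [1]. Assumption A3 excludes discrete features. It remains open whether an efficient algorithm succeeds already when $d$ is of order $K\log n$.

## Appendix A. Statistical model theory

### A.1 Notation and external tools

**Notation.** Put

$$
\varepsilon=\sqrt{\log n/d},\qquad L=\varepsilon^{-2/C_0}\log(1/\varepsilon).
$$

The algorithm can compute $L$ without knowing $K$. Constants $c,C$ depend only on $a$ and $B$, never on $C_0$, and may change from line to line. We write $x\lesssim y$ for $x\le L^Cy$. The symbol $\tilde O(y)$ denotes a scalar, vector or matrix whose entries are $\lesssim y$ in absolute value.

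The hypothesis of Theorem 1 gives $n\ge\varepsilon^{-2}\log n$, $L\ge2K\log(1/\varepsilon)$ and $\varepsilon\le2^{-C_0/2}$. Hence, for any given $c$ and $C$,

$$
L\ge CK\qquad\text{and}\qquad L^C\varepsilon^c\le1
$$

once $C_0$ is large. We use this finitely often and choose $C_0$ last.

"With high probability" means with probability at least $1-Cn^{-a}$. The matchings are divided into a constant number of batches, each of size at least $cd$. For matrices, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum. We write $\operatorname{avg}$ for an average over an index and $e_k$ for the coordinate vectors.

**Mean lengths.** For $\vartheta=(\gamma,w)$, let $h_\vartheta=w(g_\gamma-g_\gamma(0))$ and $h_k=h_{\vartheta_k}$. Write $\nabla h_k$ for the gradient in $\vartheta$. With $\alpha=w_0+\sum_kw_kg_{\gamma_k}(0)$, the matrix of mean lengths, diagonal included, is

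$$
H_{ij}=\alpha+\sum_kh_k(s_{ik}-s_{jk})\in[0,L].
$$

**Smooth functions.** If $\psi(x)=\int e^{\mathrm i\xi x}\hat\psi(d\xi)$ for a complex measure $\hat\psi$, put $\|\psi\|_*=\int e^{|\xi|/2}|\hat\psi|(d\xi)$. This norm is translation invariant and submultiplicative, and it bounds $|\psi|$ on the strip $|\operatorname{Im}z|\le1/2$.

The function $1-g_\gamma$ is analytic and $O(e^{-|\operatorname{Re}z|})$ on $|\operatorname{Im}z|\le1$, so its Fourier transform is $O(e^{-|\xi|})$. Since $\partial_\gamma g_\gamma=g_\gamma(1-g_\gamma)$, the functions $h_k$, $h_k'$ and $\nabla h_k$ all have norm at most $C$.

A function on $\mathbb R^K$ is *pairwise of size $M$* if it is a finite sum of terms $\psi(x_k)\phi(x_l)$ with $\sum\|\psi\|_*\|\phi\|_*\le M$. It is *additive* if every $\phi$ equals $1$.

We use the scalar Hoeffding and Bernstein inequalities and the following results.

**Fact 1 (Polynomials [13]).** A function analytic and bounded by $1$ on $|\operatorname{Im}z|<1/2$ is, on any real interval of length at most $B$, within $Ce^{-cm}$ of a polynomial of degree $m$. On an interval, the supremum of a polynomial of degree $m$ is at most $m+1$ times its root mean square (expand in Legendre polynomials).

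**Fact 2 (Matrix concentration [14]).** Let $\Phi_1,\dots,\Phi_n\in\mathbb R^q$ be i.i.d. with $\mathbb E\Phi_i\Phi_i^\top=I$ and $\|\Phi_i\|_2^2\le R$. Then $\operatorname{avg}\Phi_i\Phi_i^\top\succeq I/2$, except with probability $qe^{-n/(8R)}$. The average of $m$ independent centred symmetric $n\times n$ matrices of norm at most $R$ has norm at most $u$, except with probability $2ne^{-mu^2/(8R^2)}$.

**Fact 3 (Two-constants theorem [15]).** Let $\Omega$ be a domain in the Riemann sphere containing a nondegenerate segment $J$ and a compact set $E$. There is $c>0$ such that every holomorphic $F$ with $|F|\le1$ on $\Omega$ satisfies $\sup_E|F|\le(\sup_J|F|)^c$.

**Fact 4 (A Fourier transform [16]).** For $T>0$ or $T\in\mathrm i(0,\pi/2)$, and by continuity for $T=0$,

$$
\int_{\mathbb R}\frac{e^{\mathrm i\xi x}\,dx}{\cosh x+\cosh T}=\frac{2\pi\sin(T\xi)}{\sinh T\,\sinh(\pi\xi)} .
$$

**Fact 5 (Barycentric spanners [17]).** Let a compact set span $\mathbb R^r$. With polynomially many linear optimizations over it, one can find $r$ of its elements such that every element is a linear combination of them with coefficients in $[-2,2]$.

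**Fact 6 (Fano).** For laws $\mathbb P_0,\dots,\mathbb P_n$ and disjoint events $E_1,\dots,E_n$,

$$
\operatorname{avg}_{i\ge1}\mathbb P_i(E_i)\le\frac{\max_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\log2}{\log n}.
$$

### A.2 Virtual items and deconvolution

The first lemma says that signed combinations of items can imitate any point of the box.

**Lemma 1 (Virtual items).** *With high probability the following hold.*

*(a) There are vectors $\ell_x\in\mathbb R^n$, continuous in $x\in\mathcal I$ and spanning a space of dimension $\lesssim1$, with $\ell_x=\tilde O(1/n)$. Every pairwise $F$ of size $M$ satisfies $F(x)=\sum_i\ell_x(i)F(s_i)+\tilde O(M\varepsilon)$. In particular,*

$$
\sup_{\mathcal I}|F|\lesssim\operatorname{avg}_i|F(s_i)|+M\varepsilon. \tag{1}
$$

*(b) If $F=\sum_kF_k(x_k)$ is additive of size $M$, the standard deviation of each $F_k$ under $\operatorname{Unif}(I_k)$ is at most $C(\operatorname{avg}_iF(s_i)^2)^{1/2}+CM\varepsilon$.*

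*(c) Every point of $I_k$ is within $\varepsilon$ of some $s_{ik}$.*

*Proof.* Translate so that $0\in\mathcal I$. Let $\mathcal F$ consist of sums of bivariate polynomials of degree at most $C\log(1/\varepsilon)$ in each variable. Then $\dim\mathcal F\lesssim1$. By Fact 1, a pairwise function of size $M$ is within $3M\varepsilon$ of an element of $\mathcal F$ on $\mathcal I$.

Write $F\in\mathcal F$ as $F(0)+\sum_kF_k+\sum_{k<l}F_{kl}$, where each nonconstant term vanishes when one of its arguments does. Fix all coordinates other than $k$ and $l$. Then $F_{kl}$ is a mixed difference of $F$, and by A3 the conditional law of the two coordinates dominates $B^{-2}\operatorname{Unif}(I_k\times I_l)$. Fact 1 bounds $\sup F_{kl}^2$ by $L^C$ times the conditional mean of $F^2$. Hence $\sup|F_{kl}|\lesssim\|F\|_{L^2(\mu)}$. Subtracting these terms and repeating the argument bounds each $F_k$, and then $F(0)$. Thus $\sup_{\mathcal I}|F|\lesssim\|F\|_{L^2(\mu)}$.

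An $L^2(\mu)$-orthonormal basis $\Phi$ of $\mathcal F$ therefore has $\|\Phi(x)\|_2\lesssim1$ on $\mathcal I$. By Fact 2, its empirical Gram matrix satisfies $\hat\Sigma\succeq I/2$ with high probability. The weights $\ell_x(i)=\Phi(x)^\top\hat\Sigma^{-1}\Phi(s_i)/n$ reproduce $\mathcal F$ exactly, which proves (a).

For an additive polynomial in $\mathcal F$, conditioning on all coordinates but the $k$-th gives

$$
\operatorname{avg}_iF(s_i)^2\ge\tfrac12\mathbb E_\mu F^2\ge\tfrac1{2B}\operatorname{Var}_{\operatorname{Unif}(I_k)}F_k.
$$

Approximating each $F_k$ gives (b). For (c), a given subinterval of length at least $\varepsilon/2$ is empty with probability at most $e^{-n\varepsilon/(2B^2)}$. Take a union bound over a partition of each $I_k$. ∎

Until the proof of Theorem 1 is complete, we condition on scores satisfying Lemma 1. We also translate them so that $s_1=0$. Then $0\in I_k\subset[-B,B]$.

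**Lemma 2 (Deconvolution).** *Let $\psi$ be real with $\|\psi\|_*\le1$, and let $0<\delta\le1/2$. There is a signed measure $\nu$ on $I_k$, of total variation at most $\delta^{-C}$, with*

$$
\sup_{x\in I_k}\Big|\psi(x)-\int\big(h_k'(x-t)-h_k'(x)\big)\nu(dt)\Big|\le\delta .
$$

*By scaling, the same holds whenever $\|\psi\|_*$ is bounded by a constant.*

*Proof.* Put $\gamma=\gamma_k$ and $G=1-g_\gamma$. For a signed measure $\rho$ on $I_k$ of total variation at most $1$, let

$$
F(t)=\int G'(x-t)\rho(dx),\qquad \eta=\sup_{t\in I_k}|F(t)-F(0)|.
$$

By Hahn–Banach, the best error achievable with total variation $R$ is $\sup_\rho(\int\psi\,d\rho-Rw_k\eta)$. The bracket is negative unless $\eta\le B/R$. It therefore suffices to prove $|\int\psi\,d\rho|\le C\eta^c$ when $\eta\le1$.

*Step 1: continuation to the whole line.* With $z=e^t$,

$$
G(x-t)=\frac{ze^{-x}}{e^\gamma+ze^{-x}+e^\gamma z^2e^{-2x}} .
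$$

The poles lie in a fixed compact subset of the open left half-plane. Hence $F$, as a function of $z$, is holomorphic and bounded by $C$ on a fixed connected neighbourhood of $[0,\infty]$ in the sphere. It vanishes at $z=0$.

The interval $I_k$ contains $[0,1/(2B)]$ or $[-1/(2B),0]$. Fact 3 gives $|F(t)-F(0)|\le C\eta^c$ for all real $t$. Letting $t\to-\infty$ bounds $F(0)$, so $|F(t)|\le C\eta^c$. Since also $|F(t)|\le Ce^{-|t|}$, we obtain $\|F\|_{L^1(\mathbb R)}\le C\eta^c$ with a smaller $c$.

*Step 2: division in frequency.* The Fourier transforms satisfy $|\hat F(\xi)|=|\xi\hat G(\xi)\hat\rho(\xi)|$. Fact 4 with $\cosh T=e^{-\gamma}/2$ gives

$$
|\xi\hat G(\xi)|\ge ce^{-\pi|\xi|}\,|\sin(T\xi)/T|.
$$

Every interval of length $u\le c$ contains a point where $|\sin(T\xi)/T|\ge cu$. Since $\hat\rho$ is $B$-Lipschitz, $|\hat\rho(\xi)|\le Bu+Ce^{\pi|\xi|}\eta^c/u$.

Take $u$ of order $\eta^{c/2}$. As $|\hat\rho|\le1$, we have $|\hat\rho|\le|\hat\rho|^{1/(2\pi)}$, and so $|\hat\rho(\xi)|\le Ce^{|\xi|/2}\eta^c$ with a smaller $c$. Integrating against $\hat\psi$ finishes the proof. ∎

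### A.3 Stage 1: separating the features

**Lemma 3 (Entrywise mean lengths).** *From two batches one can compute a symmetric $\hat H$ that, with high probability, has rank $\lesssim1$ and satisfies $\hat H=H+\tilde O(\varepsilon^{1/4})$.*

*Proof.* Put $M=H/n$ and $\tau=\varepsilon^{1/4}$. For each matching, form the symmetric matrix with the observed lengths at the matched pairs and zeros elsewhere. Let $Y_1,Y_2$ be the averages of these matrices over the two batches. Their mean differs from $M$ by a symmetric matrix with absolute row sums at most $2L/n$.

Let $\tilde M$ be a symmetric matrix with entries in $[0,L/n]$ that is nearest to $Y_1$ in spectral norm, up to an additive $\varepsilon$. This is a semidefinite program, and Fact 2 gives $\|\tilde M-M\|\lesssim\varepsilon$. Let $V$ invert $\tilde M$ on its eigenvalues of modulus at least $\tau$ and vanish on the others. Set

$$
Z=Y_2\tilde M,\qquad \hat H=nZV^3Z^\top .
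$$

Given $\tilde M$, Hoeffding's inequality over the second batch gives $Z=M\tilde M+\tilde O(\varepsilon/n)$. The rows of $Z$ and $M\tilde M$ have Euclidean norm $\lesssim n^{-1/2}$, and $\tilde MV^3\tilde M=V$. Therefore $\hat H=nMVM+\tilde O(\varepsilon/\tau^3)$.

It remains to bound $E=nMVM-H$. We have $\|E\|\lesssim n(\tau+\varepsilon/\tau)\lesssim n\tau$. Let $\Lambda$ have rows $\ell_{s_i}^\top$. The columns of $H$ are additive of size $\lesssim1$, so $\Lambda H=H+\tilde O(\varepsilon)$. It follows that $E=\Lambda E\Lambda^\top+\tilde O(\varepsilon/\tau)$. The rows of $\Lambda$ have Euclidean norm $\lesssim n^{-1/2}$, so $E=\tilde O(\tau)$.

Finally, $\|\tilde M-\Lambda M\|<\tau$ gives $\operatorname{rank}V\le\operatorname{rank}\Lambda\lesssim1$. ∎

Define

$$
\Gamma_k(x,t)=h_k(x-t)-h_k(x)-h_k(t)=\int_0^x\big(h_k'(y-t)-h_k'(y)\big)dy.
$$

This function is symmetric and vanishes when either argument is zero. We also write $\Gamma_k$ for the matrix with entries $\Gamma_k(s_{ik},s_{jk})$, and put $\Gamma=\sum_k\Gamma_k$. The matrix

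$$
\hat\Gamma_{ij}=\hat H_{ij}-\hat H_{i1}-\hat H_{1j}+\hat H_{11}
$$

has rank $\lesssim1$ and equals $\Gamma+\tilde O(\varepsilon^{1/4})$.

For the analysis only, let $P_k$ have rows $\ell_{s_{ik}e_k}^\top$. By Lemma 1(a),

$$
\|P_k\|_{\infty\to\infty}\lesssim1,\qquad P_k\Gamma_l=\mathbf 1_{\{k=l\}}\Gamma_k+\tilde O(\varepsilon). \tag{2}
$$

The diagonal entries of $\Gamma_k$ are $-2h_k(s_{ik})$, so $\|\Gamma_k\|_{\max}\ge c$ by Lemma 1(c). Multiplying by each $P_k$ and absorbing the error gives, for all real $t_1,\dots,t_K$,

$$
\max_k|t_k|\lesssim\Big\|\sum_kt_k\Gamma_k\Big\|_{\max}. \tag{3}
$$

**Lemma 4 (Separation).** *From $\hat\Gamma$ one can compute, in polynomial time and with high probability, the number $K$ and matrices $\hat\Gamma_1,\dots,\hat\Gamma_K$ that satisfy $\|\hat\Gamma_k-\Gamma_k\|_{\max}\le\varepsilon^c$ after reordering.*

*Proof.* Put $\delta=\varepsilon^{c_1}$. The constants $c_1\le1/10$, $C_1$, $C_2$, $C_3$ are fixed below, in that order.

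Let $\mathcal Q$ consist of the matrices $Q=\hat\Gamma W\hat\Gamma$, with $W$ symmetric and $\sum_{i,j}|W_{ij}|\le L^{C_1}$, such that

$$
\|\operatorname{diag}Q-\hat\Gamma\omega\|_\infty\le\delta\quad\text{for some }\omega\in\mathbb R^n\text{ with }\|\omega\|_1\le\varepsilon^{-1/8}.
$$

Define

$$
\mathcal P=\big\{P:\ \|P\|_{\infty\to\infty}\le L^{C_2},\ \ \|PQ-QP^\top\|_{\max}\le L^{C_2}\delta\ \text{ for all }Q\in\mathcal Q\big\}.
$$

This set is convex, compact and contains a neighbourhood of zero. Dualizing the linear program over $\mathcal Q$ for each entry and sign expresses linear optimization over $\mathcal P$ as a linear program of polynomial size.

*Step 1: $\mathcal Q$ nearly contains single-feature squares.* Let $u$ be a column of $\Gamma_k$ or a sum of two columns. Then $u_i=\phi(s_{ik})$ with $\phi=\Gamma_k(\cdot,t)+\Gamma_k(\cdot,t')$, where $t'=0$ is allowed. Take $\ell=\ell_{te_k}+\ell_{t'e_k}$ and $W=\ell\ell^\top$, which is admissible for large $C_1$. Lemma 1(a) gives $\hat\Gamma\ell=u+\tilde O(\varepsilon^{1/4})$, so $Q=uu^\top+\tilde O(\varepsilon^{1/4})$.

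Apply Lemma 2 to $2\phi\phi'$ and integrate from $0$. This gives $\nu$, of total variation at most $\delta^{-C}$, such that $\int\Gamma_k(\cdot,y)\nu(dy)$ is within $\delta/2$ of $\phi^2$ on $I_k$. Choose $c_1$ so that $\delta^{-C}\le\varepsilon^{-1/10}$. Then $\omega=\int\ell_{ye_k}\nu(dy)$ has $\|\omega\|_1\le\varepsilon^{-1/8}$, and

$$
\|\operatorname{diag}Q-\hat\Gamma\omega\|_\infty\le\delta/2+\tilde O(\varepsilon^{3/20})\le\delta.
$$

Hence $Q\in\mathcal Q$.

*Step 2: members of $\mathcal Q$ do not mix features.* Let $Q\in\mathcal Q$ have witnesses $W$ and $\omega$. Put

$$
Q_{kl}(x,y)=\sum_{i,j}W_{ij}\Gamma_k(x,s_{ik})\Gamma_l(y,s_{jl}),
$$

$$
F(x)=\sum_{k,l}Q_{kl}(x_k,x_l)-\sum_{j,k}\omega_j\Gamma_k(x_k,s_{jk}).
$$

The function $F$ is pairwise of size $\lesssim\varepsilon^{-1/8}$, and $|F(s_i)|\le\delta+\tilde O(\varepsilon^{1/8})$. By (1), $F=\tilde O(\delta)$ on the whole box. For $k\ne l$,

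$$
F(xe_k+ye_l)-F(xe_k)-F(ye_l)=2Q_{kl}(x,y).
$$

Thus $Q=\sum_k\Gamma_kW\Gamma_k+\tilde O(\delta)$. By (2), $P_kQ$ is within $\tilde O(\delta)$ of the symmetric matrix $\Gamma_kW\Gamma_k$. So every $P_k$ belongs to $\mathcal P$ when $C_2$ is large.

*Step 3: members of $\mathcal P$ act by scalars.* Let $(i,j)$ locate a largest absolute entry of $\Gamma_k$, and define the linear functional $\lambda_k(P)=(P\Gamma_k)_{ij}/(\Gamma_k)_{ij}$. We claim that

$$
P\Gamma_k=\lambda_k(P)\Gamma_k+\tilde O(\sqrt\delta)\qquad\text{for all }P\in\mathcal P. \tag{4}
$$

Let $u$ be column $j$ of $\Gamma_k$, so that $|u_i|\ge c$, and let $v$ be any column. Write $P'=P-\lambda_k(P)I$ and $x\wedge y=xy^\top-yx^\top$. Step 1 gives

$$
P'x\wedge x=\tilde O(\delta)\qquad\text{for }x=u,\ v,\ u+v.
$$

Since $(P'u)_i=0$, column $i$ of the first relation gives $P'u=\tilde O(\delta)$. Expanding the third then gives $P'v\wedge u=\tilde O(\delta)$. Hence $P'v=tu+\tilde O(\delta)$, where $t=(P'v)_i/u_i$.

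Put $v^\circ=v-(v_i/u_i)u$. Row $i$ of the second relation gives $|t|\,\|v^\circ\|_\infty\lesssim\delta$. Also $P'v=P'v^\circ+\tilde O(\delta)$, so $|t|\lesssim\|v^\circ\|_\infty+\delta$. Together these give $t^2\lesssim\delta$, which proves (4).

*Step 4: an operator with distinct scalars.* The linear map $\Psi(P)=\hat\Gamma P\hat\Gamma/n$ has rank $r=(\operatorname{rank}\hat\Gamma)^2\lesssim1$. Apply Fact 5 to $\Psi(\mathcal P)$, obtaining $P^{(1)},\dots,P^{(r)}\in\mathcal P$. By (2) and (4),

$$
P_l\Psi(P)P_l^\top=\lambda_l(P)\,\Gamma_l^2/n+\tilde O(\sqrt\delta)\qquad(P\in\mathcal P).
$$

By (1), some column of $\Gamma_l$ has mean square $\gtrsim1$, so $\|\Gamma_l^2/n\|_{\max}\gtrsim1$. Write $\Psi(P_k)=\sum_jb_j\Psi(P^{(j)})$ with $|b_j|\le2$. Then, for every $l$,

$$
\sum_jb_j\lambda_l(P^{(j)})=\mathbf 1_{\{k=l\}}+\tilde O(\sqrt\delta).
$$

So for $k\ne l$, some $j$ has $|\lambda_k(P^{(j)})-\lambda_l(P^{(j)})|\ge1/(4r)$.

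Draw $\theta_j$ independently and uniformly from $[0,1]$. Put $P^*=\operatorname{avg}_j\theta_jP^{(j)}\in\mathcal P$ and $\lambda_k^*=\lambda_k(P^*)$. The probability that two of the $\lambda_k^*$ lie within $3\delta^{1/4}$ of each other is at most $CK^2r^2\delta^{1/4}\le1/2$.

*Step 5: extracting the summands.* Call a point $\lambda\in\sqrt\delta\,\mathbb Z\cap[-L^{C_3},L^{C_3}]$ *active* if some $X=P\hat\Gamma$ with $P\in\mathcal P$ satisfies

$$
\|X\|_{\max}\ge1/L,\qquad\|P^*X-\lambda X\|_{\max}\le L^{C_3}\sqrt\delta .
$$

This is decided by $2n^2$ linear programs. For large $C_3$, the grid point nearest to $\lambda_k^*$ is active, with $P=P_k$. Conversely, (3) and (4) show that every witness has

$$
\max_l|\lambda_l(P)|\gtrsim1,\qquad|\lambda_l(P)|\,|\lambda_l^*-\lambda|\lesssim\sqrt\delta\quad\text{for all }l. \tag{5}
$$

Each active point is thus within $\tilde O(\sqrt\delta)$ of some $\lambda_k^*$. A largest set of active points with gaps at least $2\delta^{1/4}$ has at most $K$ elements, and it has exactly $K$ with probability at least $1/2$. Repeat the draw $C\log n$ times and keep the largest such set. With high probability its size is $K$.

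Its points then correspond one to one with the $\lambda_k^*$, and the point near $\lambda_k^*$ is at least $\delta^{1/4}$ from every other $\lambda_l^*$. By (5), its witness is $X_k=t_k\Gamma_k+\tilde O(\delta^{1/4})$ with $|t_k|\gtrsim1$.

Choose scalars $b_k$ minimizing $\|\hat\Gamma-\sum_kb_kX_k\|_{\max}$. The minimum is $\lesssim\delta^{1/4}$, so (3) gives $\max_k|1-b_kt_k|\lesssim\delta^{1/4}(1+\max_k|b_k|)$. This forces $|b_k|\lesssim1$. Hence $\hat\Gamma_k=b_kX_k$ equals $\Gamma_k+\tilde O(\delta^{1/4})$. ∎

Below, $J=[1/(4B),1/(2B)]$. For every $\Delta\in J$, each $I_k$ contains a three-term progression with step $\Delta$.

**Lemma 5 (Crude scores).** *From $\hat\Gamma_k$ one can compute $\vartheta_k$, and the $k$-th column of $S$ up to sign and shift, with uniform error at most $\varepsilon^c$.*

*Proof.* Drop the index $k$. The numbers $\hat\Gamma_{ij}-(\hat\Gamma_{ii}+\hat\Gamma_{jj})/2$, which we call $\hat h_{ij}$, are within $\eta=\varepsilon^c\ge\varepsilon$ of $h(s_i-s_j)$. Since $h_\vartheta'=wg_\gamma(1-g_\gamma)\tanh$,

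$$
|h_\vartheta(x)-h_\vartheta(y)|\ge c|x^2-y^2|\qquad(x,y\in[0,B]). \tag{6}
$$

For each item $j$ and each $\tilde\vartheta$ in an $\eta$-grid of the parameter range, put $\tilde h=h_{\tilde\vartheta}$ and choose $\tilde s_i\in[0,B]$ minimizing $|\tilde h(\tilde s_i)-\hat h_{ij}|$. Keep the candidate that best fits the whole matrix $\hat h$ in maximum norm. By (6), the lowest item and the nearest grid point give a fit within $C\sqrt\eta$. The selected candidate therefore satisfies

$$
\tilde h(\tilde s_i-\tilde s_j)=h(s_i-s_j)+O(\sqrt\eta)\quad\text{for all }i,j. \tag{7}
$$

Given $\Delta\in J$, take three items within $\varepsilon$ of a progression with step $\Delta$. By (6) and (7), their three fitted distances are all at least $c$, and the two consecutive ones agree up to $O(\sqrt\eta)$. The third must therefore be their sum. So some $\tilde\Delta$ satisfies

$$
\tilde h(\tilde\Delta)=h(\Delta)+O(\sqrt\eta),\qquad\tilde h(2\tilde\Delta)=h(2\Delta)+O(\sqrt\eta).
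$$

A direct calculation gives

$$
\frac1{h(\Delta)}=p+\frac q{\sinh^2(\Delta/2)},\qquad p=\frac{1+2e^\gamma}w,\qquad \frac qp=\frac12+\frac{e^{-\gamma}}4 .
$$

By the doubling formula for $\sinh$, the numbers $z_1=1/h(\Delta)$ and $z_2=1/h(2\Delta)$ obey

$$
4z_1z_2-z_1^2=4(p-q)z_2+2pz_1+4pq-3p^2 .
$$

They also obey this identity with $(\tilde p,\tilde q)$, up to $O(\sqrt\eta)$. Subtract the two identities. The functions $1$, $\sinh^{-2}(\Delta/2)$ and $\sinh^{-2}\Delta$ are linearly independent on $J$, so $(\tilde p,\tilde q)=(p,q)+O(\sqrt\eta)$. Hence $\tilde\vartheta=\vartheta+O(\sqrt\eta)$.

Now (6) and (7) show that all squared distances are correct up to $O(\sqrt\eta)$. Let $j,j'$ be the two extreme items, which are at least $1/(2B)$ apart. The identity

$$
2(s_i-s_j)(s_{j'}-s_j)=(s_i-s_j)^2+(s_{j'}-s_j)^2-(s_i-s_{j'})^2
$$

gives $\tilde s_i-\tilde s_j=\pm(s_i-s_j)+O(\sqrt\eta)$, with one sign for all $i$. ∎

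### A.4 Stage 2: the optimal rate

Let $u\in\mathbb R^{n\times K}$ perturb the scores, and let $v=(v_0,v_1,\dots,v_K)$ perturb $(\alpha,\vartheta_1,\dots,\vartheta_K)$. The derivative of $H$ is

$$
\mathcal D(u,v)_{ij}=v_0+\sum_k\Big[h_k'(s_{ik}-s_{jk})(u_{ik}-u_{jk})+v_k\cdot\nabla h_k(s_{ik}-s_{jk})\Big].
$$

Put $\|(u,v)\|_1=\sum_{k\ge0}|v_k|+\sum_{k\ge1}\operatorname{avg}_i|u_{ik}|$.

**Lemma 6 (Infinitesimal rigidity).** *If the columns of $u$ sum to zero, then $\|(u,v)\|_1\lesssim\operatorname{avg}_{i,j}|\mathcal D(u,v)_{ij}|$.*

*Proof.* Normalize $\|(u,v)\|_1=1$. Put $R=\mathcal D(u,v)$ and $\rho=\operatorname{avg}_{i,j}|R_{ij}|$. For a free parameter $\delta\le1/2$, let $\zeta=\delta+\delta^{-C}(\rho+\varepsilon)$. The constants below do not depend on $\delta$.

*Step 1: column $k$ of $u$ depends only on feature $k$.* For $\psi=1$ and $\psi=\cos$, take $\nu$ from Lemma 2 and put $\omega=\int(\ell_{te_k}-\ell_0)\nu(dt)=\tilde O(\delta^{-C}/n)$. By Lemma 1(a),

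$$
\sum_j\omega_jh_l'(s_{il}-s_{jl})=\mathbf 1_{\{l=k\}}\psi(s_{ik})+\tilde O(\zeta).
$$

The terms of $(R\omega)_i$ that contain $u_{jl}$ or $v$ sum to $-A_\psi(s_i)$, where

$$
A_\psi(x)=\sum_j\omega_j\Big(\sum_l\big[h_l'(x_l-s_{jl})u_{jl}-v_l\cdot\nabla h_l(x_l-s_{jl})\big]-v_0\Big)
$$

is additive of size $\lesssim\delta^{-C}$. Since $\operatorname{avg}_i|(R\omega)_i|\lesssim\delta^{-C}\rho$,

$$
\operatorname{avg}_i\big|\psi(s_{ik})u_{ik}-A_\psi(s_i)\big|\lesssim\zeta .
$$

By (1), the pairwise function $\cos(x_k)A_1(x)-A_{\cos}(x)$ is then $\tilde O(\zeta)$ on the box. For $l\ne k$, its mixed difference in coordinates $k$ and $l$ is

$$
(\cos x_k-1)\big(A_1(x_le_l)-A_1(0)\big).
$$

Taking $|x_k|=1/(2B)$ shows that the second factor is $\tilde O(\zeta)$. Therefore $U_k(t)=A_1(te_k)$ satisfies $\operatorname{avg}_i|u_{ik}-U_k(s_{ik})|\lesssim\zeta$.

*Step 2: one feature at a time.* Define

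$$
R^\circ(x,y)=v_0+\sum_k\Big[h_k'(x_k-y_k)\big(U_k(x_k)-U_k(y_k)\big)+v_k\cdot\nabla h_k(x_k-y_k)\Big].
$$

Step 1 gives $\operatorname{avg}_{i,j}|R^\circ(s_i,s_j)|\lesssim\zeta$. In each argument $R^\circ$ is additive of size $\lesssim\delta^{-C}$. Applying (1) twice gives $R^\circ=\tilde O(\zeta)$ on $\mathcal I\times\mathcal I$. In particular, $v_0=R^\circ(0,0)=\tilde O(\zeta)$.

Put $\chi=v_k\cdot\nabla h_k/h_k'$. Evaluating $R^\circ$ on the $k$-th axis gives

$$
U_k(t)-U_k(t')=-\chi(t-t')+\tilde O(\zeta)\qquad\text{for }t,t'\in I_k,\ t-t'\ge1/(4B). \tag{8}
$$

Hence $\chi(2\Delta)-2\chi(\Delta)=\tilde O(\zeta)$ on $J$.

Suppose this expression vanished identically on $J$. The function $\chi$ is analytic on $\mathbb R$, including at $0$, so its Taylor series would force it to be linear. It is also a rational function of $e^\Delta$, so it would be zero. But $v_k\cdot\nabla h_k$ is a constant plus a combination of $w_kg_{\gamma_k}(1-g_{\gamma_k})$ and $g_{\gamma_k}$ with coefficients $v_k$, and it vanishes only if $v_k=0$.

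By compactness of the parameter range, $\sup_J|\chi(2\Delta)-2\chi(\Delta)|\ge c|v_k|$. So $|v_k|\lesssim\zeta$. Every point of $I_k$ is at least $1/(2B)$ from one endpoint, so (8) shows that $U_k$ is constant up to $\tilde O(\zeta)$. Since column $k$ of $u$ is centred, $\operatorname{avg}_i|u_{ik}|\lesssim\zeta$.

Summing over $k$ gives $1\le L^C\zeta$. Taking $\delta=L^{-C}/2$ yields $\rho+\varepsilon\gtrsim1$, and hence $\rho\gtrsim1$. ∎

The bounds so far lose powers of $K$. The next lemma confines these losses to lower-order terms.

**Lemma 7 (One refinement step).** *Suppose the true and estimated score columns are centred, and all scores and parameters are estimated within $\eta\le\varepsilon^c$. From a fresh batch one can compute a centred estimate whose error is, with high probability, at most $C\sqrt K\,\varepsilon+L^C\eta^2$.*

*Proof.* Tildes denote quantities at the current estimate. Let $(u^*,v^*)$ be the truth minus the estimate. Taylor's theorem gives

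$$
H-\tilde H=\tilde{\mathcal D}(u^*,v^*)+\tilde O(\eta^2). \tag{9}
$$

Lemma 6 also holds for $\tilde{\mathcal D}$, because $\operatorname{avg}_{i,j}|(\tilde{\mathcal D}-\mathcal D)(u,v)_{ij}|\le C\eta\|(u,v)\|_1$. Fix an item $i$ and a feature $k$.

*Step 1: weights on the item's own comparisons.* Let $x_j\in\mathbb R^K$ have coordinates $\tilde h_l'(\tilde s_{il}-\tilde s_{jl})$, and put $D=\operatorname{avg}_jx_jx_j^\top$. By compactness, $h_l'(s_{il}-\cdot)$ has standard deviation at least $c$ under $\operatorname{Unif}(I_l)$. For $z\in\mathbb R^K$, apply Lemma 1(b) to $y\mapsto\sum_lz_lh_l'(s_{il}-y_l)$. This gives

$$
(z^\top Dz)^{1/2}\ge\big(c-CK(\eta+\varepsilon)\big)\|z\|_\infty\ge\tfrac c2\|z\|_\infty .
$$

Now take $z=D^{-1}e_k$. Then $z_k=z^\top Dz\ge c\|z\|_\infty^2$, so $\|z\|_\infty\le C$. The weights $b_j=z^\top x_j$ satisfy

$$
\operatorname{avg}_jb_jx_j=e_k,\qquad\operatorname{avg}_jb_j^2=z_k\le C,\qquad|b_j|\le CK. \tag{10}
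$$

The middle bound does not depend on $K$.

*Step 2: correcting for the other items.* By (10), the functional $u_{ik}-\operatorname{avg}_jb_j\tilde{\mathcal D}(u,v)_{ij}$ is bounded by $CK\|(u,v)\|_1$. Lemma 6 and Hahn–Banach give a matrix $Z=\tilde O(1)$ such that, for all centred $u$ and all $v$,

$$
u_{ik}=\operatorname{avg}_jb_j\tilde{\mathcal D}(u,v)_{ij}+\operatorname{avg}_{j,j'}Z_{jj'}\tilde{\mathcal D}(u,v)_{jj'}. \tag{11}
$$

A linear program finds $Z$.

*Step 3: the update.* Let $\pi_t(j)$ be the partner of $j$ in the $t$-th fresh matching. Let $r_{tj}$ be the length of their comparison minus $\tilde H_{j,\pi_t(j)}$. Add to $\tilde s_{ik}$ the quantity

$$
\hat u_{ik}=\operatorname{avg}_t\,b_{\pi_t(i)}r_{ti}+\operatorname{avg}_{t,j}\,Z_{j,\pi_t(j)}r_{tj}.
$$

By (9) and (11), its mean is $u^*_{ik}+\tilde O(\eta^2+\eta/n)$, where $\eta/n$ accounts for the unobserved diagonal.

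The first average has independent terms that are $\tilde O(1)$. By A2 and (10), their second moments are at most $CK$. Bernstein's inequality bounds its deviation by $C\sqrt K\,\varepsilon+\tilde O(\varepsilon^2)$.

In the second average, split each residual as $(N-H)+(H-\tilde H)$. Given the design, the first part contributes an average of at least $cnd$ independent centred terms that are $\tilde O(1)$. It is therefore $\tilde O(\varepsilon/\sqrt n)$. The second part contributes an average over matchings of independent terms that are $\tilde O(\eta)$, so it deviates from its mean by $\tilde O(\eta\varepsilon)$.

Altogether, $|\hat u_{ik}-u_{ik}^*|\le C\sqrt K\,\varepsilon+L^C\eta^2$. The coordinates of $v^*$ are estimated in the same way, with $b=0$. Take a union bound over all coordinates and recentre the columns, which at most doubles the error. ∎

*Proof of Theorem 1.* Lemmas 3–5 give $K$ and estimates with error $\eta_0=\varepsilon^c$, using $\hat H_{11}$ for $\alpha$. Centre the estimated columns. Permute, reflect and centre the true columns to match them. This changes neither $H$ nor the validity of Lemmas 1(b) and 6.

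Lemma 7 replaces an error bound $\eta\le\eta_0$ by $\max\{2C\sqrt K\,\varepsilon,\eta^{3/2}\}$. After $m$ steps with $c(3/2)^m\ge1$, the error is at most $2C\sqrt K\,\varepsilon$. The number of batches affects multiplicative constants but not the exponent $c$, so the choice of $m$ is not circular.

Every step solves polynomially many linear programs, semidefinite programs or eigenvalue problems of polynomial size, or searches a grid of polynomial size. ∎

*Proof of Corollary 1.* Read $C\log n$ comparisons from one matching. Their pairs are disjoint, so without conditioning on $S$ they are i.i.d. For a named feature $k$, consider

$$
\operatorname{avg}_p\big(|T_{p,k}|-g_{\gamma_l}(\Delta_{p,l})\big)^2\qquad\text{and}\qquad\operatorname{avg}_pT_{p,k}\Delta_{p,k}.
$$

For $l\ne k$, the mean of the first statistic exceeds its mean at $l=k$ by $\mathbb E(g_{\gamma_k}(\Delta_{p,k})-g_{\gamma_l}(\Delta_{p,l}))^2$. This is at least $c$ by A3, as one sees by conditioning on all scores except the first item's score on $k$.

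Since $\Delta=\Delta_{p,k}$ is symmetric, the second statistic has mean

$$
\tfrac12\,\mathbb E\Big[\Delta\,g_{\gamma_k}(\Delta)\Big(\tanh\tfrac{\Delta+\beta}2+\tanh\tfrac{\Delta-\beta}2\Big)\Big]\ge c.
$$

By Hoeffding's inequality, all these statistics are within $c/10$ of their means with high probability. Substituting the estimates of Theorem 1 moves them by at most $C\sqrt K\varepsilon\le c/10$, apart from the unknown order and signs. Minimizing the first statistic therefore identifies the column of feature $k$, and the sign of the second orients it. ∎

### A.5 The lower bound

*Proof of Theorem 2.* Every verdict takes each of its three values with probability at least some $q=q(B)>0$.

*Step 1: the information in one comparison.* Change the law of the first feature's verdict from $p$ to $p'$, keeping the other laws fixed. Each other verdict can be generated by drawing uniformly from the three values with probability $3q$, and from a residual law otherwise. Reveal the number $M\sim\operatorname{Bin}(K-1,3q)$ of uniform draws and the values of all residual draws. This can only increase the divergence.

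What remains is the count vector $(n_y)$ of the first verdict together with $M$ uniform symbols. Relative to the uniform multinomial law on $M+1$ trials, its density is

$$
\frac3{M+1}\sum_yp_yn_y\ge3q.
$$

Under that multinomial law, $\sum_y(p'_y-p_y)n_y$ has mean zero and variance $(M+1)\|p-p'\|_2^2/3$. The conditional $\chi^2$ divergence is therefore at most $\|p-p'\|_2^2/(q(M+1))$.

Since $\mathbb E[1/(M+1)]\le1/(3qK)$, the KL divergence between the observed counts is at most $C\|p-p'\|_2^2/K$. With full verdicts it is at most $\|p-p'\|_2^2/q$.

*Step 2: $n$ alternatives.* Choose $\tau\le0.01$ with $1/(2\tau)$ an integer. Divide $[0,1]$ into cells of length $\tau$ and exchange adjacent cells in pairs. This map preserves the uniform law and moves almost every point by $\tau$. Let $S^{(i)}$ be obtained from $S$ by applying it to $s_{i1}$.

Only the $d$ comparisons of item $i$ change, and each has $\|p-p'\|_2\le C\tau$. Hence

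$$
\mathrm{KL}(\mathbb P_{S^{(i)}}\|\mathbb P_S)\le Cd\tau^2/K .
$$

With probability at least $1-4K^2(0.99)^n$, every two columns of $S$ have an item within $0.1$ of each corner of the unit square in maximum norm. For $K=1$, use the two endpoints of the interval instead. On this event, any alignment of $S^{(i)}$ with $S^{(j)}$ that permutes or reflects columns has error at least $1/2$. Shifts alone leave error at least $\tau/2$ when $i\ne j$. The events

$$
E_i=\{\operatorname{dist}(\hat S,S^{(i)})<\tau/4\}
$$

are therefore disjoint.

Take $\tau$ to be a small constant multiple of $\min\{1,\sqrt{K\log n/d}\}$, rounded as required. Fact 6 gives $\operatorname{avg}_i\mathbb P_{S^{(i)}}(E_i)\le1/4$ for $n\ge n_0$. Each $S^{(i)}$ has the same law as $S$, so averaging over $S$ gives

$$
\mathbb P\big(\operatorname{dist}(\hat S,S)<\tau/4\big)\le\tfrac14+4K^2(0.99)^n\le\tfrac12 .
$$

For full verdicts, repeat the argument with the divergence bound $Cd\tau^2$. ∎
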